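\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{result}{Result}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\begin{document}

\title{Compensating Local Delays by Transmission Delays in Noisy Network Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much local delay a noisy, linearly coupled network can tolerate when
its topology and its transmission delays may be chosen freely. All nodes have the
same local delay $\tau_{\rm o}$ and the same total coupling strength $\sigma$, and
there are no self-links. For a uniform transmission delay, we prove that the
fully-connected network with equal weights is synchronizable whenever any
directed, weighted network of the same size is, and that it alone has the smallest
width. On $N$ nodes, the supremum of $\sigma\tau_{\rm o}$ is then
$\pi/2+\sqrt{1+\pi^2/4}\,/N+O(N^{-2})$, so the gain over $\pi/2$ is a finite-size
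effect. Link-dependent transmission delays change this conclusion. For infinitely
many degrees $k$, we construct arbitrarily large $k$-regular networks with equal
weights that are stable, including the uniform mode, at
$\sigma\tau_{\rm o}=\pi/2+c_1/\sqrt{k}$. We also prove that no choice of
transmission delays makes an equally weighted network of degree $k$ stable in this
sense beyond $\pi/2+c_2/\sqrt{k}$. Here $c_1$ and $c_2$ are positive absolute
constants.
\end{abstract}

\maketitle

\section{Introduction}

It has been known at least since the work of Hayes \cite{Hayes} that delayed
negative feedback becomes unstable when the product of its strength and its delay
reaches $\pi/2$. The same number controls consensus in undirected networks with a
single delay \cite{Saber}. In the presence of noise, the delay also sets a
smallest attainable width of the synchronization landscape
\cite{Kuechler,HuntPRL}.

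Hunt, Szymanski, and Korniss \cite{HuntPRE} (see also Ref.~\cite{HuntPLA})
distinguished the local delay of a node from the transmission delay of a link,
and found that the two can work against each other. Their phase diagrams are
reentrant: a network that fails to synchronize can sometimes be repaired by
\emph{slowing down} its links. This raises a design question. If the network and
its transmission delays are ours to choose, how much local delay can be
compensated in this way? In particular, can a large network operate beyond
$\pi/2$?

To our knowledge, this question has not been addressed. For undirected networks
with a single delay, Ghaedsharaf \emph{et al.} \cite{Ghaedsharaf} proved that the
width is a convex function of the Laplacian spectrum and that the fully-connected
network is optimal. Their argument uses a closed formula, and they leave directed
couplings and nonuniform delays to separate investigation. With both types of
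delay, there are sufficient conditions for consensus that either ignore the
transmission delays \cite{Tian} or require them to be small \cite{Continelli}.
Such conditions cannot detect a benefit of transmission delays. Recent work on
delay-coupled oscillators finds a benefit of heterogeneous \emph{degrees}
\cite{Barioni}, whereas the networks constructed below are regular.

In this paper, we show that the answer depends on whether the transmission delays
are all equal. If they are, then among networks with a common node strength
nothing outperforms the fully-connected one, and the gain over $\pi/2$ is of order
$1/N$ (Sec.~\ref{sec_uniform}). If they are not, the gain can survive as
$N\to\infty$, and its largest possible order for stable, equally weighted networks
of degree $k$ is $1/\sqrt{k}$ (Sec.~\ref{sec_hetero}). The longer proofs are given
in the Appendices. None relies on numerical computation.

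\subsection{The Model}

We use the model of Ref.~\cite{HuntPRE} with a common local delay $\tau_{\rm o}>0$,
\begin{equation}
\partial_t h_i(t)=-\sum_{j\ne i}C_{ij}
[h_i(t-\tau_{\rm o})-h_j(t-\tau_{\rm o}-\tau^{\rm tr}_{ij})]+\eta_i(t)\;,
\label{model}
\end{equation}
where $\tau^{\rm tr}_{ij}\ge0$,
$\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$, and $h_i(t)=0$ for
$t\le0$. Unless stated otherwise, the $N\ge2$ nodes have a common strength
$\sigma>0$,
\begin{equation}
C_{ij}=\sigma P_{ij}\;,\qquad P_{ij}\ge0\;,\qquad P_{ii}=0\;,\qquad
\sum_jP_{ij}=1\;.
\label{class}
\end{equation}
The matrix $P$ need not be symmetric. This class contains the locally weighted
networks $P_{ij}=A_{ij}/k_i$, where $A$ is an adjacency matrix and $k_i$ are the
degrees. We write $K_N$ for the fully-connected network with $P_{ij}=1/(N-1)$.
From now on \emph{time is measured in units of} $\tau_{\rm o}$, so that $\sigma$
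stands for $\sigma\tau_{\rm o}$ and $D$ for $D\tau_{\rm o}$.

The Green's function $G(t)$ of Eq.~(\ref{model}) has the Laplace transform
$M(s)^{-1}$, where
\begin{equation}
M_{ij}(s)=(s+C_ie^{-s})\delta_{ij}-C_{ij}e^{-s(1+\tau^{\rm tr}_{ij})}\;,
\qquad C_i=\sum_lC_{il}\;.
\end{equation}
Let $Q$ be the orthogonal projection that subtracts the mean $\bar h$, and let
$\|\cdot\|_F$ be the Frobenius norm. The steady-state width is
\begin{equation}
\langle w^2(\infty)\rangle=\lim_{t\to\infty}
\Bigl\langle\frac1N\sum_i[h_i(t)-\bar h(t)]^2\Bigr\rangle
=\frac{2D}{N}\int_0^\infty\|QG(t)\|_F^2\,dt\;.
\label{width}
\end{equation}
A network is \emph{synchronizable} if this is finite. We call it \emph{stable} if
the only zero of $\det M(s)$ with $\re s\ge0$ is a simple zero at $s=0$. Both
criteria appear in Ref.~\cite{HuntPRE}. A stable network is synchronizable,
because $Q$ annihilates the residue of $M^{-1}$ at the origin and the rest of
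$G(t)$ decays exponentially \cite{Hale}. The converse can fail, since the width
does not see an exponentially growing uniform mode.

\subsection{A Single Node with Local Delay}

Our reference system is a node relaxing toward a fixed value, with characteristic
function
\begin{equation}
g_\sigma(s)=s+\sigma e^{-s}\;,\qquad
|g_\sigma(i\omega)|^2=\sigma^2\cos^2\omega+(\omega-\sigma\sin\omega)^2\;.
\label{g}
\end{equation}
We recall a standard description of its zeros \cite{Corless}. The map
$s\mapsto s+\ln s$ has a derivative with positive real part for $\re s\ge0$,
$s\ne0$, and it sends $\pm iy$ to $\ln y\pm i(y+\pi/2)$. It is a homeomorphism of
this punctured half-plane onto
\begin{equation}
\{\ln y+i\phi:\ y>0,\ |\phi|\le y+\pi/2\}\;.
\label{image}
\end{equation}
The zeros of $g_\sigma$ solve $s+\ln s=\ln\sigma+i(2j+1)\pi$ with integer $j$.
Hence there is one zero with $\re s\ge0$ for each $j$ with
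$|2j+1|\pi\le\sigma+\pi/2$. For $\sigma<\pi/2$ there is none, and at
$\sigma=\pi/2$ there are only the simple zeros $\pm s_*$. We will repeatedly use
the constants
\begin{equation}
s_*=\frac{i\pi}{2}\;,\qquad q=g_{\pi/2}'(s_*)=1+\frac{i\pi}{2}\;,\qquad
\theta_0=3-\frac2\pi\arctan\frac\pi2\approx2.361\;,
\end{equation}
the last of which satisfies $e^{-s_*\theta_0}=iq/|q|$. For $\sigma<\pi/2$, the
stationary variance is $Df(\sigma)$, with \cite{Kuechler}
\begin{equation}
f(\sigma)=\frac1\pi\int_{-\infty}^{\infty}\frac{d\omega}{|g_\sigma(i\omega)|^2}
=\frac{1+\sin\sigma}{\sigma\cos\sigma}\;.
\label{f}
\end{equation}
Its minimum $f^*\approx3.06$ is attained only at $\sigma\approx0.739$
\cite{HuntPRE,Ghaedsharaf}.

\section{Uniform Transmission Delays}
\label{sec_uniform}

In this section $\tau^{\rm tr}_{ij}\equiv\theta\ge0$, and $\tau=1+\theta$ is the
total delay.

\subsection{Eigenmode Decomposition and Exact Fluctuations}

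Let $\mu_1,\ldots,\mu_{N-1}$ be the eigenvalues of $P$ that remain after one copy
of the eigenvalue $1$ is removed. To each we associate the mode equation
\begin{equation}
\partial_t\tilde h(t)=-\sigma\tilde h(t-1)+c\,\tilde h(t-\tau)+\tilde\eta(t)\;,
\qquad c=\sigma\mu_j\;,
\label{mode}
\end{equation}
where $c$ may be complex. Multiplied by $e^{s\tau}$, its characteristic equation
reads
\begin{equation}
F(s)=c\;,\qquad F(s)\equiv se^{s\tau}+\sigma e^{s\theta}\;.
\end{equation}
Let ${\cal S}$ be the (possibly empty) set of complex $c$ for which there is no
solution with $\re s\ge0$. For $c\in{\cal S}$, the stationary variance of the mode
is $Dv(c)$, where
\begin{equation}
v(c)=\frac1\pi\int_{-\infty}^{\infty}\frac{d\omega}{|F(i\omega)-c|^2}\;.
\end{equation}
The dependence on $\theta$ is reentrant, but the dependence on $c$ is simple.

\begin{result}
\label{res_series}
Let $c_0\in{\cal S}$ and $|\xi|=1$. Write
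$\bar\xi[F(i\omega)-c_0]=a(\omega)+ib(\omega)$ with real $a$ and $b$, let
$\omega_n$ be the real zeros of $b$, and for real $t$ set
$\ell_n(t)=b'(\omega_n)[a(\omega_n)-t]$. Then $c_0+t\xi\in{\cal S}$ if and only if
$\ell_n(t)>0$ for all $n$, and in that case
\begin{equation}
v(c_0+t\xi)=\sum_n\frac{1}{\ell_n(t)}\;.
\label{series}
\end{equation}
Consequently, ${\cal S}$ is convex and $v$ is strictly convex on ${\cal S}$.
\end{result}

The proof is in Appendix~\ref{app_series}. Equation~(\ref{series}) is the sampling
formula of de Branges \cite{deBranges} applied to a constant function, and the
convexity of ${\cal S}$ belongs to the theory of convex directions
\cite{Rantzer,Kharitonov}. What matters here is that the frequencies $\omega_n$
stay fixed as $c$ moves along \emph{any} line in the complex plane.

Taking $\xi=1$ gives an exact series for the two-delay fluctuations that were
computed numerically in Ref.~\cite{HuntPRE}. For real $c\in{\cal S}$,
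\begin{equation}
\langle\tilde h^2(\infty)\rangle
=\sum_n\frac{D}{b'(\omega_n)[\sigma\cos\omega_n\theta-\omega_n\sin\omega_n\tau-c]}\;,
\qquad b(\omega)=\omega\cos\omega\tau+\sigma\sin\omega\theta\;.
\end{equation}
For $\theta=0$, this is the partial-fraction expansion of $Df(\sigma-c)$.

\subsection{Optimality of Fully-Connected Networks}

One might expect that a suitable topology could synchronize in the gaps between
the reentrant windows of $K_N$. This never happens.

\begin{result}
\label{res_optimal}
Fix $N$, $\sigma$, and a uniform transmission delay $\theta$. If a network of the
class (\ref{class}) is synchronizable, then so is $K_N$. Its width satisfies
\begin{equation}
\langle w^2(\infty)\rangle\ge
D\,\frac{N-1}{N}\,v\Bigl(-\frac{\sigma}{N-1}\Bigr)
=\langle w^2(\infty)\rangle_{K_N}\;,
\end{equation}
with equality only if the network is $K_N$.
\end{result}

To prove this, note that $QP=QPQ$, so $Qh$ obeys a closed equation on the range of
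$Q$. Choose an orthonormal basis of this (complexified) space in which $QPQ$ is a
triangular matrix $T$, with diagonal entries $\mu_j$. In this basis, the Laplace
transform of $QG(t)$ is $e^{s\tau}[F(s)-\sigma T]^{-1}$. Its diagonal entries are
$e^{s\tau}/[F(s)-\sigma\mu_j]$. The transform of a square-integrable function has
no pole with $\re s\ge0$, so a finite width requires $\sigma\mu_j\in{\cal S}$ for
all $j$. This condition is also sufficient, since $QG(t)$ then decays
exponentially. Applying Parseval's identity to Eq.~(\ref{width}) and dropping the
off-diagonal entries gives
\begin{equation}
\langle w^2(\infty)\rangle\ge\frac DN\sum_{j=1}^{N-1}v(\sigma\mu_j)\;,
\end{equation}
with equality exactly when $T$ is diagonal.

Since ${\rm tr}\,P=0$, the average of the $\mu_j$ is $-1/(N-1)$. This is the only
nonuniform eigenvalue of $K_N$, so both claims follow from
Result~\ref{res_series} and Jensen's inequality. (That equal eigenvalues are best
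when the stability region is convex is an idea of Nishikawa and Motter
\cite{Nishikawa}.) Equality requires $T=-I/(N-1)$, that is, $Q[P+I/(N-1)]=0$.
Every column of $P+I/(N-1)$ is then constant and equal to its diagonal entry
$1/(N-1)$, so the network is $K_N$. This completes the proof.

There are two further consequences for locally weighted undirected graphs, whose
spectra are real. First, the real points of ${\cal S}$ form an interval, so
synchronizability is decided by the smallest and the largest $\mu_j$. This was
observed numerically in Ref.~\cite{HuntPRE}.

Second, \emph{for $\sigma\ge\pi/2$, no such graph other than $K_N$ is
synchronizable at any uniform transmission delay}. Indeed, $0\notin{\cal S}$ in
this case, so all $\mu_j$ would have to be negative, like their average. But $P$
is similar to the symmetric matrix $A_{ij}/\sqrt{k_ik_j}$. A single missing link
gives this matrix a vanishing $2\times2$ principal block, and by interlacing its
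second largest eigenvalue is nonnegative.

\subsection{Limits for Large Networks}

Result~\ref{res_optimal} reduces the optimization over networks to a scalar
problem, which we solve in Appendix~\ref{app_limits}.

\begin{result}
\label{res_limits}
Consider all $N$-node networks of the class (\ref{class}) with all uniform
transmission delays. Let $\sigma_N$ be the supremum of the strengths at which one
of them is synchronizable, and let $w_N^2$ be the infimum of their widths over all
strengths. Then, as $N\to\infty$,
\begin{equation}
\sigma_N=\frac\pi2+\frac{\sqrt{1+\pi^2/4}}{N}+O(N^{-2})\;,\qquad
w_N^2=Df^*\,[1+O(N^{-1})]\;.
\end{equation}
The expression for $\sigma_N$ is attained, to the stated accuracy, by $K_N$ with
$\theta=\theta_0$.
\end{result}

Thus, a uniform transmission delay raises the threshold above $\pi/2$ by only about
$1.86/N$. Within this class, the limit $3.06\,D\tau_{\rm o}$ on the width of a
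large network \cite{HuntPRL} also persists when a second delay is added.

\section{Link-Dependent Transmission Delays}
\label{sec_hetero}

\subsection{Large Networks beyond the Threshold}
\label{sec_construction}

Slightly above $\sigma=\pi/2$, each node is a weakly unstable oscillator with
period close to $4$. A short transmission delay then acts as a phase shift, and
adding $2$ to it reverses the sign of the link. We use short delays to split the
frequencies of the oscillators, and long delays to couple the two resulting
families so that both are damped. The damping mechanism is familiar from amplitude
death \cite{Reddy} and from delayed positive feedback \cite{Abdallah}. The task is
to make it act on all modes at once, using equal positive weights, without
creating an instability at another frequency.

Let $R$ be the $3\times3$ cyclic shift, and define the symmetric $6\times6$
matrices
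\begin{equation}
S=\begin{pmatrix}R+R^T&R^T-R\\ R-R^T&-R-R^T\end{pmatrix},\qquad
L=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.
\end{equation}
Block multiplication gives
\begin{equation}
S^2=4I\;,\qquad L^2=I\;,\qquad SL+LS=0\;.
\label{anti}
\end{equation}
Both diagonals vanish, and for $\alpha\ne\beta$ exactly one of $S_{\alpha\beta}$
and $L_{\alpha\beta}$ is nonzero.

Let $m\equiv1\pmod4$ be a prime, and let $H$ be any connected $r$-regular graph
with $r\le3$. Place a complete graph on $6m$ nodes at each vertex of $H$, and join
corresponding nodes of adjacent copies by links with no transmission delay. The
resulting graph is regular, of degree $k=6m-1+r$, and we give every link the
coupling $\sigma/k$.

Within each copy, label the nodes by $(\alpha,x)$, with $\alpha=1,\ldots,6$ and
$x\in\mathbb Z_m$. Let $\chi$ be the quadratic character modulo $m$, so that
$\chi(0)=0$, $\chi=1$ on nonzero squares, and $\chi=-1$ otherwise. Links between
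nodes with the same $\alpha$ have no transmission delay. For $\alpha\ne\beta$, we
set
\begin{equation}
\tau^{\rm tr}_{(\alpha,x),(\beta,y)}=\theta_{\alpha\beta}+\chi(x-y)\;,\qquad
\theta_{\alpha\beta}=
\begin{cases}
\theta_0&\text{if }S_{\alpha\beta}=1\;,\\
\theta_0+2&\text{if }S_{\alpha\beta}=-1\;,\\
\theta_1&\text{if }L_{\alpha\beta}=1\;.
\end{cases}
\label{delays}
\end{equation}
The long delay $\theta_1$ is the smallest element of $\theta_0+1+4\mathbb Z$ that
exceeds $1+1/(2\rho)$, where
\begin{equation}
\rho=\frac{\pi\sqrt m}{2k|q|}\;.
\label{rho}
\end{equation}
All delays are nonnegative, and they are symmetric because $\chi(-1)=1$.

\begin{result}
\label{res_construction}
There are absolute constants $c_1>0$ and $m_0$ such that, for every prime
$m\ge m_0$ with $m\equiv1\pmod4$ and every graph $H$ as above, this network is
stable, and hence synchronizable, for
\begin{equation}
\frac\pi2\le\sigma\le\frac\pi2+\frac{c_1}{\sqrt k}\;.
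\end{equation}
\end{result}

The proof is in Appendix~\ref{app_construction}. When $H$ is a single vertex, the
network is $K_N$ with $N=6m$. Link-dependent delays therefore raise the gain of the
fully-connected network from order $1/N$ to order $1/\sqrt N$. When $m$ is fixed
and $H$ grows, the gain persists as $N\to\infty$. By Sec.~\ref{sec_uniform}, these
larger graphs are not synchronizable in this range for any uniform transmission
delay.

\subsection{Limits for Arbitrary Transmission Delays}

The local delay was found to be dominant in the examples of Ref.~\cite{HuntPRE}.
For stability, this holds in general, and the order $1/\sqrt k$ cannot be improved.

\begin{result}
\label{res_upper}
Let the transmission delays $\tau^{\rm tr}_{ij}\ge0$ be arbitrary, and suppose that
the network is stable.

(a) For any nonnegative couplings without self-links, not necessarily of the form
(\ref{class}), the mean strength $\bar\sigma=N^{-1}\sum_iC_i$ is less than $19$.

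(b) For couplings of the form (\ref{class}), there is an absolute constant $c_2$
such that
\begin{equation}
\sigma\le\frac\pi2+c_2\sqrt Y\;,\qquad Y=\frac1N\sum_{i,j}P_{ij}^2\;.
\end{equation}
\end{result}

For locally weighted graphs $Y=N^{-1}\sum_i1/k_i$, which is $1/k$ in the regular
case. The proof (Appendix~\ref{app_upper}) uses integral constraints of the
Bode--Poisson type \cite{Freudenberg}. They apply because a perturbation of a node
needs at least two local delays to act back on it through a neighbor, however the
links are timed.

\section{Summary}

We have studied how far transmission delays can compensate a common local delay in
networks with a common node strength. With a single transmission delay, the
fully-connected network has both the largest synchronizable region and the smallest
width, and its gain over $\pi/2$ vanishes as $1/N$. With link-dependent delays, the
size ceases to be the obstacle. For stable networks with equal weights, the gain is
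at most of order $1/\sqrt k$, and this order is attained at arbitrarily large sizes
for infinitely many degrees $k$.

The common node strength is needed in Result~\ref{res_optimal}. For example, a pair
with $C_{12}=2\sigma$ and $C_{21}=0$ is stable for $\sigma<\pi/4$ at every
transmission delay, while the threshold of $K_2$ falls toward $1/2$ \cite{HuntPLA}.
Result~\ref{res_upper} assumes stability, so it does not cover networks whose width
is finite while their mean grows exponentially. We have not optimized the constants
$c_1$, $c_2$, and $19$. We also leave open whether link-dependent delays can lower
the width of a large network below $f^*D\tau_{\rm o}$.

\appendix

\section{Exact Series for the Fluctuations of a Mode}
\label{app_series}

Suppose first that $c=c_0+t\xi\in{\cal S}$. Define the entire functions
\begin{equation}
E(s)=\bar\xi[F(s)-c]\;,\qquad E^\#(s)=\overline{E(-\bar s)}\;,\qquad
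B=\tfrac12(E-E^\#)\;.
\end{equation}
At $s=i\omega$ we have $E=a-t+ib$, $E^\#=a-t-ib$, $B=ib$, and $B'=b'$.

For $\re s\ge-1$, the function $e^{-s\tau}[F(s)-c]$ equals $s+O(1)$, and it has no
zero with $\re s\ge0$. Hence, for a sufficiently small $\kappa>0$,
\begin{equation}
|E(s)|\ge\kappa(1+|s|)e^{\tau\re s}\qquad(\re s\ge-\kappa)\;.
\label{Elower}
\end{equation}
Also, $E^\#(s)=\xi(-se^{-s\tau}+\sigma e^{-s\theta}-\bar c)=O(1+|s|)$ for
$\re s\ge0$. Thus $e^{s\tau}E^\#/E$ is bounded and analytic in the right
half-plane, with modulus one on the imaginary axis. The Phragm\'en--Lindel\"of
principle gives
\begin{equation}
|E^\#(s)|\le e^{-\tau\re s}|E(s)|\qquad(\re s\ge0)\;.
\label{HB}
\end{equation}
Equality holds on the axis. Differentiating the logarithm of Eq.~(\ref{HB}) with
respect to $\re s$ there yields $\re(E'/E)\ge\tau/2$. At $s=i\omega_n$, the left
side is $b'(\omega_n)/[a(\omega_n)-t]$. Therefore the zeros $\omega_n$ are simple
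and $\ell_n(t)>0$.

By Eq.~(\ref{HB}), $|B|\ge\frac12(1-e^{-\tau\re s})|E|$ for $\re s>0$. Since
$|B(-\bar s)|=|B(s)|$, the only zeros of $B$ are the points $i\omega_n$. By
Eq.~(\ref{Elower}), we may shift the line of integration in
$v(c)=(\pi i)^{-1}\int ds/(EE^\#)$ and write
\begin{equation}
v(c)=\frac{1}{2\pi i}\int_{\kappa-i\infty}^{\kappa+i\infty}
\left[\frac{1}{B(s)E^\#(s)}-\frac{1}{B(s)E(s)}\right]ds\;.
\end{equation}
The second term is analytic and $O(|s|^{-2})$ for $\re s\ge\kappa$, so its integral
vanishes. By reflection, the integral of the first term along $\re s=-\kappa$
vanishes too. In the strip between the two lines,
$B(s)=s\cosh(s\tau-i\arg\xi)+O(1)$. The hyperbolic cosine has modulus at least one
on the horizontal segments where $\tau\,\im s-\arg\xi\in\pi\mathbb Z$, so distant
segments of this kind contribute nothing. Hence $v(c)$ is the sum of the residues
of $1/(BE^\#)$ at the points $i\omega_n$. These residues are $1/\ell_n(t)$, which
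proves Eq.~(\ref{series}).

Conversely, suppose that $\ell_n(t)>0$ for all $n$. We have just shown that
$\ell_n(0)>0$, so $\ell_n(t')>0$ for all $t'$ between $0$ and $t$. An imaginary
solution of $F(s)=c_0+t'\xi$ would be a point $i\omega_n$ with $\ell_n(t')=0$, so
there is none. Solutions with $\re s\ge0$ satisfy $|s|\le\sigma+|c_0+t'\xi|$. By the
argument principle their number is independent of $t'$, and hence is zero.

Every line through a point of ${\cal S}$ therefore meets ${\cal S}$ in an interval.
On that interval, each term of Eq.~(\ref{series}) is the reciprocal of a positive,
nonconstant affine function, and is strictly convex. This proves
Result~\ref{res_series}.

\section{Threshold and Minimal Width for Uniform Delays}
\label{app_limits}

By Result~\ref{res_optimal}, it suffices to consider $K_N$. With $\epsilon=1/(N-1)$
and $N\ge3$, its characteristic equation is
\begin{equation}
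s+\sigma e^{-s}(1+\epsilon e^{-s\theta})=0\;.
\label{KN}
\end{equation}

\subsection{Threshold}

For $|z|\le1$, write $\sigma(1+\epsilon z)=ye^{i\phi}$ with $|\phi|<\pi/2$. Suppose
that $y\ge\pi/2+\phi$ for all such $z$. By Eq.~(\ref{image}), the equation
$s+\ln s=\ln y+i(\pi+\phi)$ then has a continuous solution $s(z)$ with
$\re s(z)\ge0$. The map $z\mapsto e^{-\theta s(z)}$ sends the closed unit disk into
itself, so it has a fixed point by Brouwer's theorem. At this point, $s(z)$ solves
Eq.~(\ref{KN}). Synchronizability at any $\theta$ therefore requires
\begin{equation}
\sigma<\max_{|z|\le1}\frac{\pi/2+\arg(1+\epsilon z)}{|1+\epsilon z|}
=\frac\pi2+\epsilon\max_{|z|\le1}\Bigl(\im z-\frac\pi2\re z\Bigr)+O(\epsilon^2)
=\frac\pi2+|q|\epsilon+O(\epsilon^2)\;.
\label{ceiling}
\end{equation}

For the converse, take $\theta=\theta_0$ and $\sigma=\pi/2+\Delta$ with
$\Delta=O(\epsilon)$. A solution of Eq.~(\ref{KN}) with $\re s\ge0$ satisfies
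$g_{\pi/2}(s)=O(\epsilon)$, so it is close to $\pm s_*$. By the implicit function
theorem, the unique solution near $s_*$ is
\begin{equation}
s=s_*+\frac{i\Delta}{q}-\frac{\pi\epsilon}{2|q|}+O(\epsilon^2)\;,\qquad
\re s=\frac{\pi}{2|q|^2}(\Delta-|q|\epsilon)+O(\epsilon^2)\;.
\end{equation}
The solution near $-s_*$ is its complex conjugate. Both real parts are negative
when $|q|\epsilon-\Delta$ is a sufficiently large multiple of $\epsilon^2$. This
gives the expression for $\sigma_N$.

\subsection{Width}

With $\theta=0$ and the best $\sigma$, the width of $K_N$ is $Df^*(1-1/N)$. For any
$\theta$ at which $K_N$ is synchronizable,
\begin{equation}
v(-\sigma\epsilon)\ge\frac1\pi\int_{-\infty}^{\infty}
\frac{d\omega}{(|g_\sigma(i\omega)|+\sigma\epsilon)^2}\;.
\label{vlower}
\end{equation}
For $\sigma\le3/2$, the ratio $|g_\sigma(i\omega)|/\sigma$ is bounded below by a
positive constant. This follows from
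$|g_\sigma|^2=\sigma^2+\omega^2-2\sigma\omega\sin\omega\ge\sigma^2$ when
$\sigma\le1/2$, and from compactness otherwise. In this range, the right side of
Eq.~(\ref{vlower}) is thus at least $f^*[1-O(\epsilon)]$. By Eq.~(\ref{ceiling}),
the remaining range is $3/2\le\sigma\le\pi/2+O(\epsilon)$. There, Fatou's lemma
shows that the lower limit of the right side as $N\to\infty$ is at least
$\inf_{3/2\le\sigma<\pi/2}f(\sigma)>f^*$. This proves Result~\ref{res_limits}.

\section{Stability of the Networks with Link-Dependent Delays}
\label{app_construction}

\subsection{Block Decomposition}

The graph is connected, so the symmetric matrix $M(0)$ has only the uniform vector
$\mathbf 1$ in its kernel. Moreover,
$\mathbf 1^TM'(0)\mathbf 1=N+\sigma\sum_{ij}P_{ij}\tau^{\rm tr}_{ij}>0$. Hence the
zero of $\det M$ at the origin is simple, and it remains to exclude all other zeros
with $\re s\ge0$.

Let $J$ be the $m\times m$ matrix of ones, and let $W_{xy}=\chi(x-y)$. The matrix
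$W$ is symmetric, with $WJ=0$ and $W^2=mI-J$ \cite{Paley}. The matrix with entries
$e^{-s\chi(x-y)}$ is
\begin{equation}
I+(J-I)\cosh s-W\sinh s\;.
\end{equation}
Let $\Theta(s)$ be the symmetric $6\times6$ matrix with zero diagonal and
off-diagonal entries $e^{-s\theta_{\alpha\beta}}$. We diagonalize $J$, $W$, and the
adjacency matrix of $H$, whose eigenvalues we denote by $\lambda\in[-r,r]$. Then
$M(s)$ splits into $6\times6$ blocks of two types. The eigenvalues $\pm\sqrt m$ of
$W$ give
\begin{equation}
M_1(s)=g_\sigma(s)I-\frac{\sigma e^{-s}}{k}
\left[(\lambda-1)I+(1-\cosh s\mp\sqrt m\sinh s)\Theta(s)\right].
\label{M1}
\end{equation}
The constant vector on $\mathbb Z_m$ gives
\begin{equation}
M_2(s)=g_{\sigma'}(s)\left[I-\tfrac15\Phi(s)\Theta(s)\right],\qquad
\sigma'=\frac{\sigma(5m+r-\lambda)}{k}\;,\qquad
\Phi(s)=\frac{5\sigma e^{-s}[1+(m-1)\cosh s]}{k\,g_{\sigma'}(s)}\;.
\label{M2}
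\end{equation}

\subsection{Choice of the Constant}

We claim that $z^2+4-te^{-z}$ has no zero with $\re z\ge0$ when $0<t\le1$. Any such
zero has $|z|^2\le5$. For small $t$ it must be near $\pm2i$, and the zeros there
have real part $-t\sin(2)/4+O(t^2)<0$. As $t$ increases, no zero can cross the
axis, since $z=iy$ would require both $\sin y=0$ and $|4-y^2|=t\le1$. This proves
the claim.

By compactness, there is $\delta_0>0$ such that
\begin{equation}
(z-i\delta/q)^2+4-e^{-z}\ne0\qquad(\re z\ge0,\ 0\le\delta\le\delta_0)\;.
\label{slow}
\end{equation}
Since $k\le7m$, Eq.~(\ref{rho}) bounds $\rho\sqrt k$ below by a positive constant.
We fix $c_1>0$ so that $c_1/\sqrt k\le\delta_0\rho$.

Suppose that Result~\ref{res_construction} fails for this $c_1$. Then there is a
sequence of networks with $m\to\infty$ and $\sigma=\pi/2+\delta_m\rho$,
$0\le\delta_m\le\delta_0$, each having a block that is singular at some $s_m\ne0$
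with $\re s_m\ge0$. Diagonal dominance of $M$ gives $|s_m|\le2\sigma$. Passing to a
subsequence, we may assume that $\delta_m\to\delta$, that $s_m$ converges, and that
the blocks are all of one type (with one sign).

\subsection{Blocks of the First Type}

For $\re s\ge0$, the entries of $\Theta$ and the functions $e^{-s}\cosh s$ and
$e^{-s}\sinh s$ have modulus at most one. Thus $M_1(s)=g_{\pi/2}(s)I+O(\rho)$
uniformly, and $s_m$ lies within $O(\rho)$ of $\pm s_*$. By complex conjugation and
passing to a subsequence, we may take $s_m=s_*+\rho z_m$, where $z_m\to z$ and
$\re z\ge0$.

We have $\rho\theta_1\to1/2$, $e^{-s_*}=-i$, and $e^{-s_*\theta_0}=iq/|q|$.
Therefore
\begin{equation}
\frac{g_\sigma(s_m)}{\rho}\to qz-i\delta\;,\qquad \sinh s_m\to i\;,\qquad
\Theta(s_m)\to\frac{q}{|q|}\left(iS+e^{-z/2}L\right).
\end{equation}
The terms of order $1/k$ in Eq.~(\ref{M1}) are $O(\rho^2)$. Using Eq.~(\ref{rho}),
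we obtain
\begin{equation}
\frac{M_1(s_m)}{\rho q}\to(z-i\delta/q)I\pm\left(iS+e^{-z/2}L\right).
\end{equation}
The limit must be singular. By Eq.~(\ref{anti}),
$(iS+e^{-z/2}L)^2=(e^{-z}-4)I$, so $(z-i\delta/q)^2=e^{-z}-4$. This contradicts
Eq.~(\ref{slow}).

\subsection{Blocks of the Second Type}

Here $\sigma'\to\sigma_0=5\pi/12$, which lies between $1$ and $\pi/2$. For large
$m$, the function $g_{\sigma'}$ thus has no zero with $\re s\ge0$. On a
neighborhood of this half-plane, $\Phi$ converges locally uniformly to
\begin{equation}
\Phi_0(s)=\frac{\sigma_0\cosh s}{se^s+\sigma_0}\;,\qquad
|\Phi_0(i\omega)|^2=\frac{\sigma_0^2\cos^2\omega}
{\sigma_0^2\cos^2\omega+(\omega-\sigma_0\sin\omega)^2}\;,
\label{Phi0}
\end{equation}
where we used Eq.~(\ref{g}). The function $\Phi_0$ tends to zero at infinity in the
half-plane. By the maximum principle, $|\Phi_0|\le1$ there. Equality holds only at
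$0$ and $\pm i\omega_1$, where $\omega_1=\sigma_0\sin\omega_1$ and
$0<\omega_1<\pi/2$.

Along a subsequence, $\Phi(s_m)\Theta(s_m)$ converges to a symmetric matrix $U$
with zero diagonal, and $Ux=5x$ for some $x\ne0$. Each row has five off-diagonal
entries, of modulus at most $|\Phi_0(\lim s_m)|$. Hence $\lim s_m$ is $0$ or
$\pm i\omega_1$.

Apply the triangle inequality to a component of $x$ of largest modulus. It shows
that all components have the same modulus, and then that
$U_{\alpha\beta}x_\beta=x_\alpha$ for all $\alpha\ne\beta$. By symmetry,
$U_{\alpha\beta}^2=1$. If $\lim s_m=\pm i\omega_1$, comparing entries with the
delays $\theta_0$ and $\theta_0+2$ gives $e^{4i\omega_1}=1$, which is impossible.
Therefore $s_m\to0$.

At the origin, Eq.~(\ref{Phi0}) gives
\begin{equation}
\frac{\partial\ln|\Phi_0|}{\partial\,\re s}=-\frac1{\sigma_0}<0\;,\qquad
\frac{d^2}{d\omega^2}\ln|\Phi_0(i\omega)|=-\frac{(\sigma_0-1)^2}{\sigma_0^2}<0\;.
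\end{equation}
For large $m$, the corresponding derivatives of $\ln|\Phi|$ are negative in a fixed
disk about the origin. Also, $|\Phi(i\omega)|$ is even in $\omega$, and
$\Phi(0)=5m/(5m+r-\lambda)\le1$. It follows that $|\Phi(s)|<1$ at every $s\ne0$ in
this disk with $\re s\ge0$. Then $M_2(s_m)$ is strictly diagonally dominant and
hence invertible. This contradiction proves Result~\ref{res_construction}.

\section{Upper Bounds for Arbitrary Transmission Delays}
\label{app_upper}

\subsection{The Mean Strength}

By stability, $\Psi(s)=N^{-1}\ln\det[M(s)/s]$ is analytic for $\re s>0$. We take
the branch that vanishes at infinity. Write $M(s)=sI+e^{-s}\Gamma(s)$. The matrix
$\Gamma(s)$ is bounded in the half-plane, and its trace is $N\bar\sigma$ because
there are no self-links. Expanding the logarithm at large $|s|$ gives
\begin{equation}
\Psi(s)=\bar\sigma\,\frac{e^{-s}}{s}+e^{-2s}\,O(|s|^{-2})\;,
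\end{equation}
uniformly for $\re s\ge x$, for every $x>0$. By the Paley--Wiener theorem, $\Psi$
is the Laplace transform of a function $\psi(t)$ that equals $0$ for $0<t<1$ and
$\bar\sigma$ for $1<t<2$.

The modulus of a determinant is at most the product of the absolute row sums. With
the concavity of the logarithm, this gives
\begin{equation}
\re\Psi(s)\le\ln\Bigl(1+\frac{2\bar\sigma}{|s|}\Bigr)
\le\frac{\ln2}{2}+\re\ln\Bigl(1+\frac{2\bar\sigma}{s}\Bigr)\;.
\label{PsiBound}
\end{equation}
The last logarithm is the Laplace transform of $(1-e^{-2\bar\sigma t})/t$. We
multiply Eq.~(\ref{PsiBound}) by the nonnegative kernel
$2\sin^2\omega/(\pi\omega^2)$, whose Fourier transform is $\max(2-|t|,0)$.
Integrating along $s=x+i\omega$ and letting $x\to0$, we find for
$\bar\sigma\ge1/4$ that
\begin{equation}
\frac{\bar\sigma}{2}=\int_0^2(2-t)\psi(t)\,dt
\le\ln2+\int_0^2(2-t)\min\Bigl(2\bar\sigma,\frac1t\Bigr)dt
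=\ln2+2\ln(4\bar\sigma)+\frac{1}{4\bar\sigma}\;.
\end{equation}
At $\bar\sigma=19$, the left side is $9.5$ and the right side is less than $9.4$.
The difference increases for larger $\bar\sigma$, which proves part (a).

\subsection{The Gain over the Threshold}

We may now assume that $\pi/2<\sigma<19$. Let $s_\alpha$ be the zeros of $g_\sigma$
with positive real part. They are simple, since $g_\sigma'(s_\alpha)=1+s_\alpha$,
and by Eq.~(\ref{image}) there are at most six. Let $s_0$ be one with the largest
real part $x_0$, and put $\Lambda=\sum_\alpha\re s_\alpha\le6x_0$. Along the zero
that starts at $s_*$, we have $|s|\ge\pi/2$ and
$\re(ds/d\sigma)=\sigma^{-1}\re[s/(1+s)]\ge1/(2\sigma)$. Hence
\begin{equation}
x_0\ge(\sigma-\pi/2)/38\;.
\label{x0}
\end{equation}

Define
\begin{equation}
u(s)=\frac1N\ln|\det M(s)|+\ln\left|\frac{{\cal B}(s)}{g_\sigma(s)}\right|\;,
\qquad{\cal B}(s)=\prod_\alpha\frac{s-s_\alpha}{s+\bar s_\alpha}\;.
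\end{equation}
By stability, $u$ is harmonic for $\re s>0$. It extends continuously to the
imaginary axis, apart from finitely many logarithmic singularities. The diagonal
entries of $M/g_\sigma$ equal one and the others are $O(1/|s|)$, so
\begin{equation}
u(s)=-2\Lambda\,\re(1/s)+O(|s|^{-2})
\end{equation}
at infinity. Thus $u$ is the Poisson integral of its boundary values, which are
integrable. Letting $s\to+\infty$ in the Poisson formula gives
$\int u(i\omega)\,d\omega=-2\pi\Lambda$.

For $\re s\ge0$, Hadamard's inequality and the inequality of the arithmetic and
geometric means give
\begin{equation}
|\det M(s)|^{2/N}\le\frac1N\|M(s)\|_F^2\le|g_\sigma(s)|^2+\sigma^2|e^{-s}|^2Y\;.
\label{Hadamard}
\end{equation}
On the axis, $|{\cal B}|=1$ and $|g_\sigma(i\omega)|\ge\bigl||\omega|-\sigma\bigr|$.
The positive and negative parts of $u(i\omega)$ therefore satisfy
\begin{equation}
\int u_+\,d\omega\le\frac12\int
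\ln\left[1+\frac{\sigma^2Y}{(|\omega|-\sigma)^2}\right]d\omega
\le2\pi\sigma\sqrt Y\;,\qquad
\int u_-\,d\omega\le2\pi(\Lambda+\sigma\sqrt Y)\;.
\end{equation}
The Poisson kernel at $s_0$ is at most $1/(\pi x_0)$, so
\begin{equation}
u(s_0)\ge-12-38\sqrt Y/x_0\;.
\end{equation}
On the other hand, $|{\cal B}'(s_0)|\le1/(2x_0)$ and
$\sigma|e^{-s_0}|=|s_0|\le|g_\sigma'(s_0)|$. Equation~(\ref{Hadamard}) at $s_0$
then gives $u(s_0)\le\ln[\sqrt Y/(2x_0)]$. Combining the two estimates, we obtain
\begin{equation}
\ln\frac{2x_0}{\sqrt Y}\le12+38\,\frac{\sqrt Y}{x_0}\;.
\end{equation}
This bounds $x_0/\sqrt Y$ by an absolute constant. Together with Eq.~(\ref{x0}), it
proves part (b) of Result~\ref{res_upper}.

\end{document}
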